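# Minimum Affine Separating Committees of Random Sets and Asymptotic Optimality of the Greedy Committee Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum affine separating committee (MASC) problem is NP-hard in every fixed dimension $n>1$, even for sets in general position. This paper determines its optimum for typical sets in general position. If $m$ random points of a cube are divided at random into two equal classes, then a minimum committee has $(2+o(1))\,m/((n-1)\log_2 m)$ elements, and the Greedy Committee algorithm of Khachay and Poberii has approximation ratio $1+o(1)$. Unequal classes are treated as well. In contrast, for the same points divided by a suitable fixed rule, the ratio of the algorithm is $\Omega(m/\log m)$.

**Keywords:** polyhedral separability, committees, random sets, approximation algorithms, metric entropy.

## 1. Introduction

The minimum affine separating committee (MASC) problem asks for the fewest affine functions whose majority vote separates two finite sets. It is the problem of training the smallest two-layer perceptron whose output neuron takes a simple majority.

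Khachay and Poberii (2009) observed that earlier hardness proofs for this problem used degenerate instances, which form a set of measure zero. They proved that the problem stays NP-hard for sets in general position in each fixed dimension $n>1$. They also proposed the Greedy Committee algorithm, which assembles a committee from complementary pairs of functions. On $m$ points its approximation ratio is $O(m/n)$, and it is $O(\log m)$ under the assumption that some minimum committee is itself made of such pairs.

Their hard instances, however, are small perturbations of degenerate ones. This suggests a further question: *how large is a minimum committee of typical sets in general position, and how much is lost on such sets by voting in pairs?* The following results answer it in every fixed dimension $n>1$.

1. If $m$ random points of a cube are divided at random into classes of sizes $m_1=\lfloor\alpha m\rfloor$ and $m-m_1$, then every separating committee has at least $(1-o(1))q^*$ elements (Section 3), where
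$$q^*=\frac{2\ln\binom{m}{m_1}}{(n-1)\ln m}. \tag{1}$$
2. On these instances the unmodified Greedy Committee algorithm finds a committee of $(1+o(1))q^*$ elements, so pairing loses nothing asymptotically (Section 4).
3. For the same points divided by a certain fixed committee, the pairing assumption fails, and the ratio of the algorithm is $\Omega(m/\log m)$ (Section 4).

## 2. Definitions, Problem, and Known Results

The dimension $n\ge2$ is fixed, $\mathbb I=[0,1]^n$, and $\operatorname{vol}$ is Lebesgue measure. Implied constants may depend on parameters declared fixed. The abbreviation a.a.s. means "with probability tending to 1 as $m\to\infty$".

Let $A,B\subset\mathbb R^n$ be disjoint finite sets, $Z=A\cup B$, and $|Z|=m$. A function *classifies correctly* the points of $A$ where it is positive and the points of $B$ where it is negative.

DEFINITION 1. A sequence of $q$ affine functions is a *committee separating $A$ and $B$* if each point of $Z$ is classified correctly by more than $q/2$ of them.

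PROBLEM 1 (MASC-GP($n$)). Given $A$ and $B$ such that no hyperplane contains $n+1$ points of $Z$, find a separating committee with the least possible number $q_{\min}$ of elements.

A subset of $Z$ is *separable* if one affine function classifies all its points correctly. The vertices of the graph $G_Z$ are the inclusion-maximal separable subsets, and two of them are adjacent if their union is $Z$.

Algorithm 1. **Greedy Committee** (Khachay and Poberii, 2009)

1. For each vertex $\zeta$ of $G_Z$, start with the sequence $(\zeta)$ and the set $J=Z\setminus\zeta$.
2. While $J\ne\emptyset$, choose an edge $\{X_1,X_2\}$ maximizing $|X_1\cap X_2\cap J|$, append $X_1,X_2$ to the sequence, and remove $X_1\cap X_2$ from $J$.
3. Take the shortest sequence obtained and replace each of its sets by a function classifying that set correctly.

Denote the size of the output by $q_{\rm gr}$. Ties may be broken arbitrarily.

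DEFINITION 2. A committee $(f_0,f_1,\dots,f_{2t})$ is *paired* if, for each $j$, every point of $Z$ is classified correctly by $f_{2j-1}$ or by $f_{2j}$.

The output of the algorithm is paired. The assumption of Khachay and Poberii can be restated as follows.

ASSUMPTION 1. Some minimum committee separating $A$ and $B$ is paired.

**Theorem 1** (Khachay and Poberii, 2009). *Problem 1 is NP-hard. Algorithm 1 runs in polynomial time, and $q_{\rm gr}\le m/n+O(1)$. Under Assumption 1, $q_{\rm gr}/q_{\min}=O(\log m)$.*

A later algorithm based on boosting has ratio $O(\sqrt{m\ln m/n})$ without this assumption (Mazurov and Khachai, 2013; see also Khachay, 2015).

DEFINITION 3. Fix $\alpha\in(0,1)$ and put $m_1=\lfloor\alpha m\rfloor$, $m_2=m-m_1$. In a *random instance*, $A$ and $B$ consist of $m_1$ and $m_2$ independent uniform points of $\mathbb I$.

Such an instance is almost surely in general position. The quantities studied here are then unchanged by a sufficiently accurate rational rounding of the points.

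The closest earlier results concern the capacity of perceptrons. Baum (1988) used thin slabs, each containing $n$ points of one class, to separate arbitrary sets in general position. Counting the subsets cut off by halfspaces (Cover, 1965; Mitchison and Durbin, 1989) gives only $q_{\min}\ge(1/2-o(1))q^*$ for a random instance, even when the order of the elements is disregarded. Sakurai (1993) obtained lower bounds of order $nq\log q$ for the VC dimension of perceptrons with $q$ hidden neurons, where the points may be specially chosen. Replica calculations for random points (Urbanczik, 1997) concern the limit $n\to\infty$.

## 3. The MASC Problem: Case of Random Sets

In this section $q$ is odd and tends to infinity. The *vote* $h_w(x)$ of an affine function $w$ equals 1 if $w(x)>0$ and 0 otherwise. For a sequence $F=(w_1,\dots,w_q)$ put
$$S_F(x)=\sum_{i}h_{w_i}(x)-\frac q2,\qquad R(F)=\{x\in\mathbb I: S_F(x)>0\}.$$
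Note that $|S_F|\ge1/2$. If $F$ separates $A,B\subset\mathbb I$, then $A=Z\cap R(F)$.

The factor 2 missed by plain counting comes from the following bound on metric entropy.

**Theorem 2.** *For every fixed $\delta>0$ there is a family $\mathcal R$ of at most $q^{((n-1)/2+o(1))q}$ subsets of $\mathbb I$ such that each $R(F)$ satisfies $\operatorname{vol}(R(F)\triangle R)\le\delta$ for some $R\in\mathcal R$.*

The proof has two stages. First, the elements of $F$ are described just accurately enough to make the zones where their votes remain unknown nearly disjoint in pairs. Then it is shown that the remaining freedom has little effect on $R(F)$.

Let $\eta$ be the power of two with $1\le\eta q\ln^2q<2$. Let $\Omega$ consist of the functions $w(x)=a^Tx-b$ with coefficients in $\eta\mathbb Z$, $\|a\|_\infty=1$, and $|b|\le n+1$. Then $\ln|\Omega|=O(\ln q)$. By scaling and rounding, for any affine function one finds $w\in\Omega$ that casts the same votes on $\mathbb I$ outside the set
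$$\{x\in\mathbb I:|w(x)|\le(n+1)\eta\}. \tag{2}$$
The union of $q$ sets (2) has volume $o(1)$, so it suffices to consider $F\in\Omega^q$. Divide $\Omega$ into $2n$ *faces*, on each of which some coordinate $a_c$ is identically $1$ or identically $-1$.

DEFINITION 4. A *box* is a product $\Omega_1\times\dots\times\Omega_q$, where each $\Omega_i$ lies in one face. Let $T_i\subset\mathbb I$ be the set where the elements of $\Omega_i$ do not all vote alike. The box is *transversal* if $\operatorname{vol}(T_i\cap T_j)\le C_0\eta$ for all $i\ne j$, where $C_0=C_0(n)$ is a sufficiently large constant.

PROPOSITION 1. There is a family of at most $q^{((n-1)/2+o(1))q}$ transversal boxes such that every $F\in\Omega^q$, suitably reordered, belongs to one of them.

*Proof.* 1. Put $d(w,w')=\min_\pm\|(a,b)\pm(a',b')\|_\infty$. For $d=d(w,w')>0$,
$$\operatorname{vol}\{x\in\mathbb I:|w(x)|\le s,\ |w'(x)|\le s'\}=O(ss'/d). \tag{3}$$
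If $d\le2(s+s')$, this follows from the bound $2\min(s,s')$.

Otherwise, suppose the set is nonempty. Change signs so that $a_c=1$ and $a'_c\ge0$ for some $c$, and put $\mu=\|a'-a'_ca\|_\infty$. Then $1-a'_c\le\mu$, whence $\|a'-a\|_\infty\le2\mu$ and $|b-b'|\le2n\mu+s+s'$. Thus $\mu\ge d/(4n)$. The number $\mu$ is the absolute value of a $2\times2$ minor of $(a,a')$. Integration over the corresponding two coordinates bounds the volume by $4ss'/\mu$, which gives (3).

2. For a power of two $\rho\ge\eta$, a *$\rho$-cell* consists of the elements of one face with a given coordinatewise integer part of $(a,b)/\rho$. In particular, $\eta$-cells are singletons. Given $F$, put
$$r=q^{-1/n},\qquad d_i=\min_{j\ne i}d(w_i,w_j),\qquad e_i=\min(\max(d_i,\eta),r).$$
Let $\rho_i$ be the largest power of two not exceeding $\sqrt{\eta e_i}$, and let $\Omega_i$ be the $\rho_i$-cell of $w_i$.

If $d_i=0$, then $T_i=\emptyset$. Otherwise $d_i\ge\eta$, so $\rho_i\le\sqrt{\eta d_i}$. Since $|w_i|\le(n+1)\rho_i$ on $T_i$, bound (3) shows that the box is transversal.

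3. It remains to count these boxes. From each $i$ with $d_i\le r$ draw an arc to its nearest neighbour, breaking ties by a fixed order on unordered pairs. Each component is either an isolated vertex with $e_i=r$ or has exactly one cycle, of length two. Deleting one arc of each cycle gives a rooted forest. Each non-isolated root has a child with the same value of $\rho_i$.

Use the $O(q)$ cells whose side is the power of two in $[r,2r)$ as coarse cells. List the trees in the order of the coarse cells of their roots, and number the vertices in depth-first order. There are $e^{O(q)}$ choices for the ordered forest and the multiset of coarse cells, and $(O(\ln q))^q$ choices for the numbers $\rho_i$.

Given these data, the cell of a root has $O((r/\rho_i)^n)$ possible values. A non-root $w_i$ is within distance $2e_i\le8\rho_i^2/\eta$ of every element of its parent's cell. Its own cell therefore has $O((\rho_i/\eta)^n)$ possible values.

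Put $\Lambda=(r/\eta)^{n/2}=q^{(n-1)/2+o(1)}$. An isolated root contributes a factor $O(\Lambda)$. A non-isolated root and its child with the same $\rho_i$ together contribute $O(\Lambda^2)$. Every other vertex contributes $O(\Lambda)$. The total is $(O(\Lambda\ln q))^q$. ∎

Fix $\varepsilon\in(0,1)$. For a subset $\mathcal G$ of a box define
$$\Gamma(\mathcal G)=\max_\nu\sum_{F\in\mathcal G}\nu(F)^\varepsilon,$$
where $\nu=\nu_1\times\dots\times\nu_q$ ranges over product probability distributions on the box. Clearly,
$$|\mathcal G|\,|\Omega|^{-\varepsilon q}\le\Gamma(\mathcal G)\le|\mathcal G|. \tag{4}$$

The next proposition supplies a distribution on $\mathcal G$ with weakly dependent coordinates. Reductions of this general kind appear in Austin (2020). The link between (5) below and subadditivity of entropy is standard (Carlen and Cordero-Erausquin, 2009).

PROPOSITION 2. Let $\mathcal G\ne\emptyset$, let $\nu$ attain the maximum, and let $F$ have the distribution $\pi(F)=\nu(F)^\varepsilon/\Gamma(\mathcal G)$ on $\mathcal G$.

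1. Each $w_i$ has distribution $\nu_i$.
2. If $Y=\sum_i\varphi_i(w_i)$, where $|\varphi_i|\le1$, $\mathbb E\varphi_i=0$, and $\sum_i\mathbb E\varphi_i^2=v$, then $\mathbb EY^2\le2v/\varepsilon$ and $\mathbb EY^4\le66(1+v)^2/\varepsilon^4$.
3. The mutual informations $I_{ij}=I(w_i;w_j)$ satisfy $\sum_{i\ne j}I_{ij}\le\varepsilon^{-1}q\ln|\Omega|$.

*Proof.* For nonnegative functions $g_i$, compare $\nu$ with the product of the distributions proportional to $g_i\nu_i$. Maximality gives
$$\mathbb E_\pi\prod_ig_i(w_i)^\varepsilon\le\prod_i(\mathbb E_{\nu_i}g_i)^\varepsilon. \tag{5}$$

1. Take $g_i=e^{t\varphi}$ for one index and 1 for the others. Equality holds at $t=0$, so the derivatives agree there. Thus $\mathbb E_\pi\varphi(w_i)=\mathbb E_{\nu_i}\varphi$ for every $\varphi$.

2. Take $g_i=e^{t\varphi_i/\varepsilon}$ and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives $\mathbb Ee^{tY}\le e^{t^2v/\varepsilon}$ for $|t|\le\varepsilon$. The first bound follows as $t\to0$. For the second, take $t=\pm\varepsilon/\sqrt{1+v}$ and use $\cosh u\ge u^4/24$.

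3. Let $\nu_i'$ be the distribution of $w_i$ given $w_j=u$, and take $g_i=\nu_i'/\nu_i$. Restrict the left side of (5) to the event $w_j=u$ and apply Jensen's inequality. The result is $\varepsilon\sum_i\mathrm{KL}(\nu'_i\|\nu_i)\le-\ln\nu_j(u)$. Average over $u$ and sum over $j$. ∎

PROPOSITION 3. Let $w_i$ have an arbitrary distribution $\nu_i$ on a face, $i=1,\dots,q$. There are functions $Q_i$ such that the entropies of the variables $Q_i(w_i)$ sum to $O(q\ln\ln q)$ and
$$\int_{\mathbb I}\min\Big(1,\frac{V'(x)}{1+V(x)}\Big)dx=O\Big(\frac1{\ln q}\Big), \tag{6}$$
where
$$V(x)=\sum_i\operatorname{Var}h_{w_i}(x),\qquad V'(x)=\sum_i\mathbb E\operatorname{Var}\big(h_{w_i}(x)\mid Q_i(w_i)\big).$$

*Proof.* 1. Put $k=\lceil\ln q\rceil$ and $\theta=(n+1)/k^4$. For each $i$ draw independent samples $u_1,\dots,u_k$ from $\nu_i$. Call $w$ *regular* if it is an affine combination of at most $n+1$ samples with coefficients $\lambda_j\in[-1,1]$. For regular $w$, fix such a representation and let $Q_i(w)$ record its indices and the integers $\lfloor k^4\lambda_j\rfloor$. Otherwise put $Q_i(w)=w$.

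A face lies in an $n$-dimensional affine space. Among any $k+1$ of its points, choose a simplex of maximum volume in their affine hull. By Cramer's rule, its vertices represent all the other points with coefficients in $[-1,1]$. This is the barycentric spanner argument (Awerbuch and Kleinberg, 2008). By exchangeability, $w_i$ is irregular with probability at most $(n+1)/(k+1)$. Hence the entropy of $Q_i(w_i)$, averaged over the samples, is
$$O(\ln k+k^{-1}\ln|\Omega|)=O(\ln\ln q).$$

2. Suppose $Q_i(w)=Q_i(w')$ and the votes of $w,w'$ at $x$ differ. Since $w-w'=\sum_j(\lambda_j-\lambda'_j)(u_j-w)$,
$$|w(x)|\le|w(x)-w'(x)|\le\theta\max_j|u_j(x)-w(x)|.$$
Thus the average of $V'(x)$ over the samples is at most $kN(x)$, where
$$N(x)=\sum_i(\nu_i\times\nu_i)\{(w,u):|w(x)|\le\theta|u(x)-w(x)|\}.$$
It is enough to prove
$$\int_{\mathbb I}\min\big(1,N/(1+V)\big)=O(\theta\ln^2q). \tag{7}$$
Indeed, the average of the left side of (6) is then $O(k\theta\ln^2q)=O(1/\ln q)$. Markov's inequality provides samples satisfying both requirements.

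3. Treat separately the indices $i$ whose faces fix the same coordinate $a_c$. Fix a segment of $\mathbb I$ parallel to the $c$-th axis, with parameter $t\in[0,1]$. On its line, $w$ and $u$ have zeros $s$ and $s'$ and the same slope $\pm1$. Summing their joint distributions over these $i$ gives a measure $\mu$ on pairs $(s,s')$, of mass at most $q$. Its contribution to $N$ is $\mu\{|t-s|\le\theta|s-s'|\}$, whereas $V(t)\ge\mu\{s<t<s'\}$.

Pairs with $|s-s'|\le1/q$ contribute at most $2\theta$ to the integral. Divide the others into $O(\ln q)$ classes according to the sign of $s'-s$ and the dyadic range $\ell<|s'-s|\le2\ell$. By symmetry, consider a class with $s'>s$.

Cover $[0,1]$ by $O(1/\ell)$ intervals $[z,z+\ell/2]$. For one such interval, let $G(t)$ be 1 plus the mass of the pairs of the class with $z-\ell/2\le s<t$. On this interval $G\le1+V$. The contribution of the class to $N(t)$ is at most $G(t+\tau)-G(t-\tau)$, where $\tau=3\theta\ell$. As $\min(1,y-1)\le\log_2y$ for $y\ge1$, the contribution to the integral is at most
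$$\int_z^{z+\ell/2}\log_2\frac{G(t+\tau)}{G(t-\tau)}\,dt\le2\tau\log_2(1+q).$$
Summing over intervals and classes, and integrating over segments, proves (7). ∎

PROPOSITION 4. For fixed $\varepsilon,\delta\in(0,1)$ there is $c>0$ with the following property for large $q$. Let $\mathcal G$ be a nonempty subset of a transversal box, and let $U\subset\mathbb I$ have volume at least $\delta/2$. Then there are $\mathcal G'\subset\mathcal G$ and $D\subset U$ such that $\operatorname{vol}D\ge c$,
$$\Gamma(\mathcal G')\ge e^{-q\sqrt{\ln q}}\,\Gamma(\mathcal G),$$
and $\operatorname{vol}\big(D\cap(R(F)\triangle R(F'))\big)\le3/\sqrt{\ln q}$ for all $F,F'\in\mathcal G'$.

*Proof.* Take $\pi$ from Proposition 2, apply Proposition 3 to its marginals, and put $\sigma=\sqrt{1+V}$.

1. Define $H(x)=\sum_{i\ne j}I_{ij}\mathbf 1_{T_i\cap T_j}(x)$. Transversality and Proposition 2 give $\int H=O(\eta q\ln q)=o(1)$. So $H(x)\le1/64$ outside a set of volume $o(1)$. Fix $x$ satisfying this inequality.

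Let $p_i\le1/2$ be the probability of the less likely vote of $w_i$ at $x$, and let $p_{ij}$ be the probability that both $w_i$ and $w_j$ cast their less likely votes. Relative entropy dominates squared Hellinger distance, so $(\sqrt{p_{ij}}-\sqrt{p_ip_j})^2\le I_{ij}$. The covariance of the two votes therefore has absolute value
$$|p_{ij}-p_ip_j|\le2\sqrt{p_ip_jI_{ij}}+I_{ij}.$$
It vanishes unless $x\in T_i\cap T_j$. Since $\sum_ip_i\le2V$, the Cauchy–Schwarz inequality yields
$$\operatorname{Var}S_F(x)\ge V-4V\sqrt H-H\ge V/2-1/64.$$

Together with $|S_F|\ge1/2$, this gives $\mathbb ES_F(x)^2\ge\sigma^2/8$. By Proposition 2, $\mathbb ES_F(x)^4=O\big((\mathbb ES_F(x)^2)^2\big)$. The Paley–Zygmund inequality now shows that $|S_F(x)|\ge\sigma(x)/4$ with probability at least some $c_0(\varepsilon)>0$.

Put $D(F)=\{x\in U:|S_F(x)|\ge\sigma(x)/4\}$ and $c=c_0\delta/5$. Then $\mathbb E\operatorname{vol}D(F)\ge2c$ for large $q$, so $\operatorname{vol}D(F)\ge c$ with probability at least $c$.

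2. Put
$$Y_F(x)=\sum_i\big(h_{w_i}(x)-\mathbb E[h_{w_i}(x)\mid Q_i(w_i)]\big),\qquad E(F)=\{x\in\mathbb I:|Y_F(x)|\ge\sigma(x)/8\}.$$
Proposition 2 gives $\mathbb EY_F(x)^2\le2V'(x)/\varepsilon$. By Chebyshev's inequality and (6), $\mathbb E\operatorname{vol}E(F)=O(1/\ln q)$. Call $F$ *accurate* if $\operatorname{vol}E(F)\le1/\sqrt{\ln q}$. This has probability $1-o(1)$.

The *type* of $F$ consists of all values $Q_i(w_i)$ and the indicator of accuracy. Its entropy is $O(q\ln\ln q)$. By Markov's inequality, with probability $1-o(1)$ the type of $F$ has probability at least $e^{-q\sqrt{\ln q}}$.

3. Choose an accurate $F_0$ whose type has at least this probability and for which $D=D(F_0)$ has volume at least $c$. Let $\mathcal G'$ consist of the sequences of that type in the support of $\pi$. Using $\nu$ in the definition of $\Gamma$ gives $\Gamma(\mathcal G')\ge\pi(\mathcal G')\Gamma(\mathcal G)$.

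For $F\in\mathcal G'$ we have $S_F-S_{F_0}=Y_F-Y_{F_0}$. Hence $S_F$ and $S_{F_0}$ have the same sign on $D\setminus(E(F)\cup E(F_0))$. The last assertion follows. ∎

*Proof of Theorem 2.* Let $\mathcal G$ lie in a transversal box, and suppose that $\operatorname{vol}(R(F)\triangle R(F'))\ge\delta$ for all distinct $F,F'\in\mathcal G$. Starting with $U=\mathbb I$, apply Proposition 4 repeatedly, passing each time to $\mathcal G'$ and $U\setminus D$. After at most $1/c$ steps, $\operatorname{vol}U<\delta/2$.

The regions of any two remaining sequences differ in volume at most $\delta/2+o(1)$. So only one sequence remains, and the final value of $\Gamma$ is at most 1. By (4), the original family satisfies
$$\ln|\mathcal G|\le\varepsilon q\ln|\Omega|+c^{-1}q\sqrt{\ln q}.$$
Since $\varepsilon$ is arbitrary, $\ln|\mathcal G|=o(q\ln q)$, uniformly over boxes.

Take an inclusion-maximal family of this kind in each box of Proposition 1. Their regions approximate every $R(F)$ within $\delta+o(1)$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

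**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, a random instance a.a.s. has $q_{\min}>(1-\varepsilon)q^*$.*

*Proof.* Let $q$ be the largest odd number not exceeding $(1-\varepsilon)q^*$. One element can be deleted from a committee of even size, and the pair of constants $1,-1$ can be added to any committee. It therefore suffices to exclude committees of exactly $q$ elements.

Put $K=\binom m{m_1}$. Choose a constant $\beta>0$ so that, for large $m$, an $m$-element set has at most $K^{\varepsilon/2}$ subsets of size at most $\beta m$. Since $|\Omega|^q=e^{O(m)}$, there is a constant $\delta>0$ with $|\Omega|^q2^m(2\delta)^{\beta m}\to0$. Theorem 2 gives a family $\mathcal R$ of size at most $K^{1-\varepsilon+o(1)}$.

For each $F\in\Omega^q$ choose its approximation $R\in\mathcal R$, and form the union of $R(F)\triangle R$ with the $q$ sets (2). This union has volume at most $2\delta$. By the choice of $\delta$, a.a.s. none of these unions contains more than $\beta m$ points of $Z$.

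In that case, every subset of $Z$ separable from its complement by $q$ elements differs from some $Z\cap R$, $R\in\mathcal R$, in at most $\beta m$ points. There are at most $K^{1-\varepsilon/2+o(1)}$ such subsets. Given $Z$, the set $A$ is uniform among $K$ subsets, so a.a.s. it is not one of them. ∎

## 4. The Greedy Committee Algorithm

A slab containing no point of $B$ gives an edge of $G_Z$. The set $J$ in the algorithm depends on all its previous choices, so suitable slabs have to be found for all sets $J$ at once.

PROPOSITION 5. Fix $\gamma\in(0,1/4)$. In a random instance, a.a.s., for every $J\subset A$ of size $s\ge m/\ln^2m$ there is a slab with no point of $Z$ on its boundary that contains no point of $B$ and at least
$$g(s)=\frac{(n-1-3\gamma)\ln m}{\ln(1+m_2/s)}$$
points of $J$.

*Proof.* Put $L=\ln m$. For a given $s\in[m/(2L^2),m_1]$ define
$$j=\Big\lfloor\frac{(n-1-2\gamma)L}{\ln(1+m_2/s)}\Big\rfloor,\qquad \tau=\frac j{s+m_2},\qquad \rho=m^{-1/n},\qquad p=\frac\tau\rho,$$
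$$N=\lfloor(1-L^{-1/4})s\rho\rfloor,\qquad \kappa=e^{-\sqrt L},\qquad \xi=\frac\gamma{n+1}.$$
Here $j=\Omega(L/\ln L)$, $j=O(L)$, and $\tau=m^{-1+o(1)}$. All estimates below are uniform in $s$.

We show that, with probability $1-O(m^{-\xi/3})$, every $J$ of size $s$ has $(1-o(1))j$ points in a slab avoiding $B$. The proposition follows by applying this to the $O(L^3)$ multiples of $\lfloor m/L^3\rfloor$ in the stated range and passing to subsets of $J$. Only finitely many predetermined slabs are used, so their boundaries almost surely miss $Z$.

1. *Thick and thin slabs.* Write $x=(y,t)$ with $y\in[0,1]^{n-1}$. A *thick slab* is a set
$$T=\{(y,t):b\le t-a^Ty<b+\rho\}$$
contained in $\mathbb I$, with $b\in\rho\mathbb Z$ and slope $a\in(\rho\mathbb Z\cap[0,\kappa])^{n-1}$. Let $D$ be the number of slopes and $M$ the number of thick slabs. Then $M\le D/\rho$ and $M=m^{1-o(1)}$. Each point with $n\kappa\le t\le1-n\kappa$ lies in exactly $D$ thick slabs.

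A *thin slab* has the same form with width $\tau$ and arbitrary coefficients in $\tau\mathbb Z$. Each thick slab contains $\Theta((\rho/\tau)^n)=m^{n-1+o(1)}$ thin slabs. Their slopes are within $\rho$ of its own slope in the maximum norm.

Two thin slabs whose slopes are at distance $d$ meet in volume at most $\tau^2/d$. Hence, for each thin slab $S$,
$$\operatorname{vol}(S\cap S')\le\tau m^{-\xi}\quad\text{for all but }O(m^{n\xi})\text{ thin slabs }S'. \tag{8}$$

2. *The set $B$.* Call a thin slab *free* if it misses $B$. This has probability $P_0=(1-\tau)^{m_2}$. Put $P_1=\Pr\{\mathrm{Bin}(N,p)\ge j\}$. The $j$-th binomial term and Stirling's formula give
$$P_0P_1\ge m^{-o(1)}e^{-(s+m_2)\tau}\frac{(s\tau)^j}{j!}=m^{-o(1)}\Big(\frac s{s+m_2}\Big)^j\ge m^{-(n-1)+2\gamma-o(1)}. \tag{9}$$

Let $X_T$ count the free slabs in $T$. By (9), $P_1\mathbb EX_T\ge m^{2\gamma-o(1)}$. Two thin slabs meeting in volume $v$ are both free with probability at most $P_0^2e^{2mv}$. Thus (8) yields
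$$\frac{\operatorname{Var}X_T}{(\mathbb EX_T)^2}\le\frac{O(m^{n\xi})}{\mathbb EX_T}+O(\tau m^{1-\xi})\le m^{-\xi+o(1)}.$$
By the Chebyshev and Markov inequalities, with probability at least $1-m^{-\xi/3}$ all but $m^{-\xi/2}M$ thick slabs satisfy $X_TP_1\ge m^\gamma$. Fix such a set $B$, and call the thick slabs satisfying this inequality *live*.

3. *The set $J$.* Fix the indices of the $s$ points of $J$ and expose these points one at a time. Each will be accepted or rejected by a rule given in part 5. Rejected points change nothing.

For a live $T$, let $n_T$ count the accepted points in $T$. For a free $S\subset T$, let $k_S$ count those in $S$. Put
$$\psi_{T,S}=\Pr\{k_S+\mathrm{Bin}(N-n_T,p)\ge j\},\qquad \Phi_T=\frac1{X_TP_1}\sum_{S\subset T,\ S\text{ free}}\psi_{T,S}.$$
Initially $\Phi_T=1$. Once $|\Phi_T-1|>1/2$, the slab $T$ ceases to be live, and $n_T,\Phi_T$ are frozen. The process stops when a slab that is still live has $n_T\ge(1-\kappa)N$.

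Before stopping, acceptance of a point $x$ changes $\Phi_T$, for live $T$, by
$$\Delta_T(x)=\sum_Sc_{T,S}\big(\mathbf 1_S(x)-p\mathbf 1_T(x)\big),\qquad c_{T,S}=\frac{\Pr\{k_S+\mathrm{Bin}(N-n_T-1,p)=j-1\}}{X_TP_1}.$$
The identity $\Pr\{\mathrm{Bin}(r-1,p)=l-1\}=\frac l{rp}\Pr\{\mathrm{Bin}(r,p)=l\}$ gives the second of the bounds
$$c_{T,S}\le m^{-\gamma},\qquad \sum_Sc_{T,S}\le\frac{j\,\Phi_T}{\kappa Np}\le m^{o(1)}. \tag{10}$$

4. *Near orthogonality.* We claim that, in $L^2(\mathbb I)$, every live $T$ satisfies
$$\sum_{T'\text{ live}}|\langle\Delta_T,\Delta_{T'}\rangle|\le m^{-1-\xi+o(1)}. \tag{11}$$
The function $\Delta_T$ is obtained from $\sum_Sc_{T,S}\mathbf 1_S$ by subtracting its mean on $T$. By (8) and (10),
$$\|\Delta_T\|_2^2\le\sum_{S,S'}c_{T,S}c_{T,S'}\operatorname{vol}(S\cap S')\le m^{o(1)}\tau(m^{n\xi-\gamma}+m^{-\xi})=m^{-1-\xi+o(1)}.$$
This handles the $O(1)$ slabs $T'$ that meet $T$ and have slope within $4\rho$ of its slope.

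Now fix a slope at distance $d>4\rho$, attained, say, in the coordinate $y_1$. Fix the other coordinates of $y$. In the resulting plane, $T$ and each $T'$ of this slope extend to strips meeting in a parallelogram. For thin slabs $S\subset T$ and $S'\subset T'$, expand the integral of
$$(\mathbf 1_S-p\mathbf 1_T)(\mathbf 1_{S'}-p\mathbf 1_{T'})$$
over the plane section into four terms. There are three cases.

- The parallelogram lies in $0<y_1<1$. Then $T,T'$ occur in opposite vertical orders at the two ends, and so do all strips contained in them. Each term has absolute value $\tau^2/(d+O(\rho))$, and their signed sum is $O(\tau^2\rho/d^2)$. This happens for $O(d/\rho)$ slabs $T'$.
- The parallelogram meets $y_1=0$ or $y_1=1$. Each term is $O(\tau^2/d)$. This happens for $O(1)$ slabs $T'$.
- In the remaining case all terms vanish.

Integrating over sections and using (10), the given slope contributes at most $m^{o(1)}\tau^2/d$. The sum of $1/d$ over slopes is $O(L\rho^{1-n})$. The total is at most $m^{-1-1/n+o(1)}$, which proves (11).

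5. *The acceptance rule.* Let $\mathcal E=\sum_T(\Phi_T-1)^2$, the sum being over the initially live slabs. Acceptance of $x$ increases $\mathcal E$ by
$$\sum_{T\text{ live}}\big(2(\Phi_T-1)\Delta_T(x)+\Delta_T(x)^2\big).$$
By (11), the linear part has $L^2$ norm at most $m^{-\xi/2+o(1)}$, and the quadratic part has integral at most $m^{-\xi+o(1)}$.

Reject $x$ if this increase exceeds $m^{-\xi/4}$, or if $x$ lies in fewer than $(1-\kappa)D$ live slabs. Otherwise accept it.

The first condition holds on a set of volume at most $m^{-\xi/4+o(1)}$. Moreover, the rule keeps $\mathcal E\le m^{1-\xi/4}$. So at all times at most $m^{-\xi/4+o(1)}M$ thick slabs are not live. The second condition therefore holds on a set of volume at most $2n\kappa+m^{-\xi/4+o(1)}$. Thus, given the past, each point is rejected with probability $O(\kappa)$.

If the process never stops, counting incidences shows that the number of accepted points is at most
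$$\frac{MN}{(1-\kappa)D}\le\Big(1-\tfrac12L^{-1/4}\Big)s.$$
The probability of so many rejections is at most
$$2^s\big(O(\kappa)\big)^{sL^{-1/4}/2}=\exp\big(-\Omega(sL^{1/4})\big).$$
There are only $\binom{m_1}s=\exp(O(s\ln L))$ choices of indices. Hence, with probability $1-O(1/m)$, the process stops for every $J$ of size $s$.

6. *The resulting slab.* At stopping, some $T$ has $\Phi_T\ge1/2$ and $N-n_T\le\kappa N$. By (9), one of its free slabs has $\psi_{T,S}\ge P_1/2\ge m^{-n}$. If $k_S<j$, then
$$\psi_{T,S}\le(\kappa Np)^{j-k_S}\le(\kappa j)^{j-k_S}.$$
Consequently $k_S\ge j-O(\sqrt L)=(1-o(1))j$. ∎

**Theorem 4.** *For every fixed $\varepsilon>0$, a random instance a.a.s. has $q_{\rm gr}\le(1+\varepsilon)q^*$.*

*Proof.* Assume that $Z$ is not separable, since otherwise $q_{\rm gr}=1$. Consider the run that starts at a vertex $\zeta\supset B$, so that $J\subset A$ throughout.

Let a slab $\{b<\ell(x)<b'\}$ avoid $B$ and have no point of $Z$ on its boundary. Every point of $Z$ is classified correctly by at least one of the functions $\ell-b$ and $b'-\ell$. The points of $A$ in the slab are classified correctly by both. Extending the two correctly classified sets to maximal ones gives an edge of $G_Z$.

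By Proposition 5, a step with $|J|=s\ge m/\ln^2m$ therefore removes at least $g(s)$ points. For smaller $s$ put $g(s)=1$, since a sufficiently thin slab around one point is always available.

For large $m$ the function $g$ is nondecreasing. Thus each step decreases $\sum_{u=1}^{|J|}1/g(u)$ by at least 1. Since $\prod_{u=1}^{m_1}(1+m_2/u)=\binom m{m_1}$, the number of steps is at most
$$\frac m{\ln^2m}+\frac{\ln\binom m{m_1}}{(n-1-3\gamma)\ln m}.$$
Each step adds two elements, and $\gamma$ can be arbitrarily small. ∎

COROLLARY 1. For random instances in every fixed dimension $n>1$, the ratios $q_{\min}/q^*$ and $q_{\rm gr}/q_{\min}$ tend to 1 in probability. In particular, for equal classes,
$$q_{\min}=(2+o(1))\frac{m}{(n-1)\log_2m}.$$

Thus Assumption 1 holds up to a factor $1+o(1)$ when the classes are assigned at random. Randomness of the points alone does not suffice.

**Theorem 5.** *There is a set $R\subset\mathbb I$ with the following property. Let $Z$ consist of $m$ independent uniform points of $\mathbb I$, and put $A=Z\cap R$, $B=Z\setminus R$. Then a.a.s. $q_{\min}=O(1)$, while every paired separating committee has $\Omega(m/\ln m)$ elements.*

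*Proof.* 1. Let $\varphi$ take the values
$$-n,\ 1,\ -n,\quad n,\ -1,\ n,\quad -n,\ 1,\ -n$$
on nine consecutive equal subintervals of $[0,1]$. Put $R=\{x:\sum_i\varphi(x_i)>0\}$. Outside finitely many hyperplanes, $2\sum_i\varphi(x_i)-1$ is a sum of a bounded number of signs of affine functions, constants included. These functions almost surely form a separating committee.

Let $K_l=[(l-1)/3,l/3]^n$, $l=1,2,3$, and let $C_l$ be the concentric cube of side $1/9$. Points of $C_1$ and $C_3$ are assigned to $A$, and points of $C_2$ to $B$. Points of $K_l\setminus C_l$ are assigned to the class opposite to that of $C_l$.

2. For any fixed family of sets of finite VC dimension, a.a.s. all its members $X$ satisfy
$$\tfrac12m\operatorname{vol}X-O(\ln m)\le|Z\cap X|\le2m\operatorname{vol}X+O(\ln m) \tag{12}$$
(Li *et al.*, 2001). Apply this to intersections of two halfspaces with $C_l$ or with $K_l\setminus C_l$.

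Let $(f_0,\dots,f_{2t})$ be a paired separating committee. The centre of $C_2$ is the midpoint of the centres of $C_1$ and $C_3$. Hence $f_0$ fails to classify one of the three centres correctly. By central symmetry, it fails on at least half of the corresponding cube $C_l$, and so on $\Omega(m)$ points of $Z\cap C_l$. Each of these points must be classified correctly by both elements of some pair.

3. For a given pair, let $W$ be the set where both functions have the sign required on $C_l$. By Definition 2, $W$ contains no point of $Z\cap(K_l\setminus C_l)$. So $\operatorname{vol}(W\cap(K_l\setminus C_l))=O(\ln m/m)$ by (12).

Since $n\ge2$, there is a vector $v$ with $\|v\|_\infty=1/9$ and $W+v\subset W$. Up to a null set, translation by $v$ carries $W\cap C_l$ into $W\cap(K_l\setminus C_l)$. By (12) again, $|Z\cap W\cap C_l|=O(\ln m)$. Therefore $t=\Omega(m/\ln m)$. ∎

COROLLARY 2. In every fixed dimension $n>1$, Assumption 1 fails for some sets in general position, and the worst-case approximation ratio of Algorithm 1 is $\Omega(m/\log m)$.

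## 5. Conclusions

In every fixed dimension $n>1$, the optimum of the MASC problem on a random instance is given asymptotically by (1). It is twice the plain counting bound, and it is smaller by a logarithmic factor than the bound valid for all sets in general position. The Greedy Committee algorithm attains it in polynomial time. On the other hand, the general bound $O(m/n)$ on the ratio of this algorithm is tight up to a logarithmic factor.

Table 1 collects these results, with the new ones in bold. One question left open is whether the hardest partition of a random set needs asymptotically more elements than a random partition into equal classes.

Table 1. The MASC-GP($n$) problem for fixed $n>1$

| Instances | $q_{\min}$ | Ratio of Greedy Committee |
|---|---|---|
| Worst case | at most $m/n+O(1)$ | $O(m/n)$, $\boldsymbol{\Omega(m/\log m)}$ |
| Satisfying Assumption 1 | at most $m/n+O(1)$ | $O(\log m)$ |
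| Random points, random partition | $\boldsymbol{(1+o(1))q^*}$ | $\boldsymbol{1+o(1)}$ |
| Random points, partition of Theorem 5 | $\boldsymbol{O(1)}$ | $\boldsymbol{\Omega(m/\log m)}$ |
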